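# Stochastic Coded Caching with Tail-Optimized Shared-Cache Sizes: The Optimal Average Delay within a Constant Factor for N ≥ K

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a broadcast link with $K$ users, $N\ge K$ files and $\Lambda$ shared caches. Each user joins a cache independently according to a known distribution, and a total memory of $t$ libraries must be divided among the caches in advance. Malik, Serbetci and Elia gave an achievable delay for this problem by sizing the caches from their mean populations. We size them from the upper tails of the populations, and we prove converse bounds. For every association distribution and every budget, an explicit achievable delay $U(t)$ is within a factor of $4.75$ of the optimal average delay over all schemes, including those with coded placement. If every cache has at least one user on average, the same scheme comes within a factor $1+\varepsilon$ of the best uncoded placement once it is given an additive amount of total memory, measured in libraries, that depends only on $\varepsilon$. Finally, there are networks covered by the earlier theorem on which the new allocation lowers the delay by a factor of at least $(1-o(1))\ln t/\ln\ln t$.

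## I. Introduction

Storage at the edge of a wireless network can stand in for bandwidth. Coded caching [1] makes this exchange efficient by arranging the stored content so that one transmission serves several different requests. With one cache per user and equal cache sizes, its limits are known exactly under uncoded placement [2], and within a factor close to two in general [3]. Much less is known when caches are shared, their sizes are free, and the number of users at each cache is random.

### A. Shared caches and storage allocation

The work in [4] found the optimal delay under uncoded placement when the placement ignores the user-to-cache association. For uniformly random association and equal caches, [5] found the optimal average delay under uncoded placement and showed that randomness can cost an unbounded factor.

Knowledge of the association helps. It was used in [6] to design coded placements, and in [7] to optimize the cache sizes. The later work [8] proved the scheme of [7] optimal, for a known association, among uncoded *regular* placements, which store every bit in equally many caches. It also evaluated the scheme when the true populations are random or differ from those assumed at placement.

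Our starting point is [9], which posed the stochastic problem with arbitrary association probabilities and a total memory budget. Its main theorem gives an achievable delay when the budget and all mean populations are integers, with cache sizes computed from these means. To our knowledge, the optimal average delay for this problem has not been characterized, even up to a constant factor.

In this work we obtain the following results, all for $N\ge K$.

- We characterize the optimal average delay over all schemes within a factor of $4.75$, for every budget and every association distribution. With its weights fully optimized, the scheme is within a factor of $3$ of optimal and is never worse than [9] (Theorem 1).
- When all mean populations are at least one, the scheme is within $1+\varepsilon$ of every uncoded placement, regular or not, after adding $O_\varepsilon(1)$ libraries to the total budget (Theorem 2). If moreover $t(1-tp_1)\to\infty$, where $p_1$ is the largest association probability, we obtain the asymptotically exact optimum under uncoded placement with no extra memory (Corollary 2).
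- Sizing the caches from the means can lose an unbounded factor (Theorem 3).

The weighted placement and XOR delivery that we use come from [7]–[9]. Our contributions are the choice of the weights and the bounds that show it to be near-optimal. The converses start from the chain inequality of [3], [10] and its uncoded form [2]. The threshold expression in $U(t)$ is modeled on a classical bound for expected maxima [11] and on the variational formula for conditional value-at-risk [12]. The factor $e/(e-1)$ comes from a standard correlation-gap argument [13].

### B. Notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a vector $\mathbf w$ and an index set $\tau$, we put $w^\tau=\prod_{\lambda\in\tau}w_\lambda$. The elementary symmetric polynomials are $e_k(\mathbf w)=\sum_{|\tau|=k}w^\tau$.

## II. Network Setting

The model is that of [9]. A base station holds $N\ge K$ independent, uniformly distributed files $F^1,\dots,F^N$ of equal length. Sizes, delays and entropies are measured in files. Each of the $K$ users independently joins cache $\lambda\in[\Lambda]$ with probability $p_\lambda$, where $p_1\ge\dots\ge p_\Lambda>0$. The population vector $\mathbf V=[v_1,\dots,v_\Lambda]$ is thus multinomial, with mean $\bar{\mathbf V}=K\mathbf p$.

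A scheme has three phases.

1. *Storage allocation* selects a vector $\boldsymbol\gamma$ in $\mathcal G(t)=\{\boldsymbol\gamma\in[0,1]^\Lambda:\sum_\lambda\gamma_\lambda\le t\}$.
2. *Content placement* stores in cache $\lambda$ a function $Z_\lambda$ of the library, of size at most $\gamma_\lambda N$. The placement is *uncoded* if each $Z_\lambda$ is a subset of the library bits.
3. *Delivery* broadcasts a message whose length depends only on the association and the requests. Knowing these, each user recovers its file from the message and its cache.

The first two phases may depend on $\mathbf p$, but not on the realized association or the requests.

### A. Problem Definition

Let $T(\mathbf V)$ be the worst-case message length of a scheme when the population vector is $\mathbf V$. We denote by $\overline T^*(t)$ the infimum of $E[T(\mathbf V)]$ over all file lengths and all schemes with budget $t$. The same infimum over uncoded placements is $\overline T^*_u(t)$. Both vanish for $t\ge\Lambda$. As usual, a delay is called achievable if it can be approached arbitrarily closely.

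## III. Main Results

Our results are expressed through

$$
U(t)=\min_{\boldsymbol\gamma\in\mathcal G(t),\ \theta\ge0}\Big\{\theta+\sum_{\lambda=1}^\Lambda E\big[\big(v_\lambda(1-\gamma_\lambda)-\theta\gamma_\lambda\big)^+\big]\Big\}.\tag{1}
$$

This quantity involves only the binomial marginals of $\mathbf V$. For fixed $\theta$, the problem is separable, convex and piecewise linear in $\boldsymbol\gamma$, so it is solved by assigning memory greedily. What remains is a search over the scalar $\theta\in[0,K]$.

Section IV describes a scheme with one positive weight $w_\lambda$ per cache. For integer $t$, its delivery time is

$$
T_{\mathbf w}(\mathbf V)=\frac1{e_t(\mathbf w)}\sum_{\sigma\subseteq[\Lambda],\,|\sigma|=t+1}w^\sigma\max_{\lambda\in\sigma}\frac{v_\lambda}{w_\lambda}.\tag{2}
$$

The scheme also extends to non-integer $t$. Let $\overline T_{\rm w}(t)$ be the infimum of its average delay over the weights. For integer $t$, let $\overline T_{\rm mean}(t)=E[T_{\bar{\mathbf V}}(\mathbf V)]$ be its average delay with the mean populations as weights. This choice gives the placement of [9].

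**Theorem 1.** *Let $N\ge K$. For every $\mathbf p$ and every real $t\in(0,\Lambda)$, the average delay $U(t)$ is achievable with uncoded placement, and*

$$
\overline T^*(t)\le\overline T^*_u(t)\le\overline T_{\rm w}(t)\le U(t)\le\frac e{e-1}\Big(2+\frac KN\Big)\overline T^*(t)\le4.75\,\overline T^*(t).\tag{3}
$$

*Moreover,*

$$
\overline T_{\rm w}(t)\le\Big(2+\frac KN\Big)\overline T^*(t).\tag{4}
$$

*If $t$ and the entries of $\bar{\mathbf V}$ are integers, then $T_{\bar{\mathbf V}}(\mathbf V)$ is at most the delivery time of [9, Theorem 1] for every $\mathbf V$. In particular, $\overline T_{\rm w}(t)\le\overline T_{\rm mean}(t)$, and neither exceeds the average delay of [9].*

*Proof.* Achievability and the comparison with [9] are proved in Section IV. The converse is proved in Section V-A. ∎

When $tp_1$ is bounded away from one, the answer has a simpler form. Define

$$
b_\lambda=\min_{c\ge0}\big\{c+(t+1)E[(v_\lambda-c)^+]\big\},\qquad B(t)=\sum_{\lambda=1}^\Lambda b_\lambda.\tag{5}
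$$

The minimum is attained at the quantile $c_\lambda$, the least integer $c\ge0$ with $P(v_\lambda>c)\le1/(t+1)$. The value $b_\lambda$ is the mean of $v_\lambda$ over the top $1/(t+1)$ of its distribution. Thus $B(t)$ acts as an effective number of users.

**Corollary 1.** *For every $\mathbf p$ and every real $t>0$,*

$$
(1-tp_1)\frac{B(t)}{t+1}\le U(t)\le\frac{B(t)}t.\tag{6}
$$

*If $N\ge K$ and $t\in[\Lambda-1]$, then*

$$
\frac{1-tp_1}{4.75}\cdot\frac{B(t)}{t+1}\le\overline T^*(t)\le\overline T_{\rm w}(t)\le\frac{B(t)}{t+1}.\tag{7}
$$

*In this case, for each $\varepsilon>0$, an average delay of at most $(1+\varepsilon)B(t)/(t+1)$ is attained with at most $\binom\Lambda t(1+1/\varepsilon)^t$ subpackets per file.*

*Proof.* See Section IV-C. ∎

The next result replaces the constant factor by $1+\varepsilon$ when the benchmark is uncoded placement. Its hypothesis $Kp_\Lambda\ge1$ holds whenever the theorem of [9] applies.

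**Theorem 2.** *Let $N\ge K$ and $Kp_\Lambda\ge1$. For every real $t>0$ and every integer $m\ge3$,*

$$
U\big(t+m^{13m}\big)\le\Big(1+\frac5m\Big)\overline T^*_u(t).\tag{8}
$$

*Proof.* See Section V-B. ∎

The extra memory in (8) is a total over all caches, and it does not depend on $K$, $\Lambda$, $t$ or $\mathbf p$. Its value is large and has not been optimized, so the main use of the theorem is asymptotic.

**Corollary 2.** *Consider any sequence of networks with $N\ge K$, $Kp_\Lambda\ge1$ and $g=t(1-tp_1)\to\infty$. Then*

$$
\overline T^*_u(t)=\Big(1-O\Big(\frac{\ln\ln g}{\ln g}\Big)\Big)U(t),\tag{9}
$$

*with an absolute implied constant. If also $tp_1\to0$, then $\overline T^*_u(t)=(1+o(1))B(t)/(t+1)$.*

*Proof.* Let $m$ be the largest integer with $C=m^{13m}\le\sqrt g$, so that $m=\Theta(\ln g/\ln\ln g)$. Eventually $m\ge3$ and $C\le t/2$. The function $\overline T^*_u$ is convex by memory sharing. Theorem 2 at budget $t-C$ therefore gives

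$$
\frac{U(t)}{1+5/m}\le\overline T^*_u(t-C)\le\overline T^*_u(t)+\frac{2C}t\,\overline T^*_u(t/2).
$$

Since $B$ is nondecreasing, (3) and (6) give $\overline T^*_u(t/2)\le2B(t)/t\le2(t+1)U(t)/g$. The last term in the display is thus at most $8U(t)/\sqrt g$. Together with $\overline T^*_u(t)\le U(t)$, this proves (9). The final claim follows from (6). ∎

Our last result shows that the gain over mean-based sizing is unbounded.

**Theorem 3.** *Let $t\to\infty$ through the integers.*

*(a) There are networks with $N=K$ and positive integer mean populations for which*

$$
\overline T_{\rm mean}(t)\ge(1-o(1))\frac{\ln t}{\ln\ln t}\,\overline T_{\rm w}(t).
$$

*On the same networks, the equal-size scheme of [4], [5], which is (2) with equal weights, has average delay at least $(1-o(1))\,t\,\overline T_{\rm w}(t)$.*

*(b) If non-integer means are allowed, then for all large $t$ there are networks with $N=K$ and $\overline T_{\rm mean}(t)\ge\frac14\sqrt t\;\overline T_{\rm w}(t)$.*

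*Proof.* See Section VI. ∎

**Remark 1.** This loss is caused by the cache sizes themselves. By Lemmas 1 and 2 below, every scheme that keeps the cache sizes of the mean-weighted placement has average delay at least $\overline T_{\rm mean}(t)/3$. Coded placement or a different delivery therefore cannot remove it.

## IV. Placement and Delivery

### A. Content Placement

First let $t\in[\Lambda-1]$. Given positive weights $\mathbf w$, split each file $F^n$ into subfiles $F^n_\tau$ of size $w^\tau/e_t(\mathbf w)$, one for each $t$-subset $\tau$ of $[\Lambda]$. Cache $\lambda$ stores all subfiles with $\lambda\in\tau$. Its normalized size is

$$
\gamma_\lambda=\frac1{e_t(\mathbf w)}\sum_{|\tau|=t,\ \tau\ni\lambda}w^\tau,\tag{10}
$$

and these sizes sum to $t$.

Conversely, every $\boldsymbol\gamma\in(0,1)^\Lambda$ with integer sum $t$ satisfies (10) for some positive $\mathbf w$. This is the existence theorem for maximum-entropy sampling [14].

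For non-integer $t$, we add a phantom cache with no users and size $\lceil t\rceil-t$, as is done in survey sampling [15]. We then run the scheme with budget $\lceil t\rceil$ on $\Lambda+1$ caches. Hence, for every real $t\in(0,\Lambda)$, the scheme realizes every allocation in

$$
\mathcal G^\circ(t)=\Big\{\boldsymbol\gamma\in(0,1)^\Lambda:\sum_\lambda\gamma_\lambda=t\Big\}.
$$

Irrational subfile sizes are approached as the file length grows.

### B. Content Delivery

We describe the delivery for integer $t$. For each $(t+1)$-set $\sigma$ and each $\lambda\in\sigma$, concatenate the subfiles with index $\sigma\setminus\{\lambda\}$ of the $v_\lambda$ files requested at cache $\lambda$. Pad these $t+1$ strings with zeros to a common length and broadcast their XOR.

Cache $\lambda$ holds every string in this XOR except its own, so its users recover all their missing subfiles. The total length is (2).

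To analyze the scheme, define

$$
D(\boldsymbol\gamma,\mathbf V)=\max_\pi\sum_{i=1}^\Lambda v_{\pi(i)}\prod_{j\le i}(1-\gamma_{\pi(j)}),\tag{11}
$$

where $\pi$ ranges over the orderings of the caches. Sums of this form are familiar from decentralized caching with unequal caches [16]. The function $D$ is continuous and nonincreasing in each $\gamma_\lambda$.

**Lemma 1.** *If the weights $\mathbf w$ realize $\boldsymbol\gamma\in\mathcal G^\circ(t)$, then $T_{\mathbf w}(\mathbf V)\le D(\boldsymbol\gamma,\mathbf V)$ for all $\mathbf V$.*

*Proof.* Relabel the caches so that $v_i/w_i$ is nonincreasing. A phantom cache can be put last, where it contributes nothing, so we may take $t$ to be an integer. Draw a $t$-set $\tau$ with probability $w^\tau/e_t(\mathbf w)$. Grouping the sets $\sigma$ in (2) by their smallest element gives

$$
T_{\mathbf w}(\mathbf V)=\sum_iv_i\,P(\tau\cap[i]=\emptyset).
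$$

The odds against $i\in\tau$ are $e_t(\mathbf w')/(w_ie_{t-1}(\mathbf w'))$, where $\mathbf w'$ omits $w_i$. Conditioning on $\tau\cap[i-1]=\emptyset$, when this has positive probability, sets the first $i-1$ weights to zero.

The ratio $e_t/e_{t-1}$ is nondecreasing in each variable. Indeed, the numerator of its derivative is $e_{t-1}^2-e_te_{t-2}$ in the remaining variables, which is nonnegative by Newton's inequalities. Hence

$$
P(i\notin\tau\mid\tau\cap[i-1]=\emptyset)\le1-\gamma_i.
$$

It follows that $P(\tau\cap[i]=\emptyset)\le\prod_{j\le i}(1-\gamma_j)$, which proves the lemma. ∎

*Comparison with [9].* That scheme uses the weights $\hat{\mathbf V}=\bar{\mathbf V}/\gcd(\bar{\mathbf V})$. It writes $\mathbf V=\sum_j\mathbf V^j$ with $0\le v^j_\lambda\le\hat v_\lambda$, and its delivery time is

$$
\frac1{e_t(\hat{\mathbf V})}\sum_{|\sigma|=t+1}\hat v^\sigma\sum_j\Big[1-\prod_{\mu\in\sigma}\Big(1-\frac{v^j_\mu}{\hat v_\mu}\Big)\Big].
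$$

For each $\lambda\in\sigma$, the bracket is at least $v^j_\lambda/\hat v_\lambda$. The sum over $j$ is therefore at least $\max_{\lambda\in\sigma}v_\lambda/\hat v_\lambda$. Since (2) is unchanged when the weights are rescaled, the delivery time of [9] is at least $T_{\bar{\mathbf V}}(\mathbf V)$.

**Example.** Let $K=4$, $t=1$ and $\mathbf p=[3/4,1/4]$. The mean weights give $T_{\bar{\mathbf V}}(\mathbf V)=\max\{v_1,3v_2\}/4$, whose average is $273/256$. Giving all the memory to the first cache yields the smaller delay $E[v_2]=1$. This is the value of the objective in (1) at $\boldsymbol\gamma=[1,0]$ and $\theta=0$.

### C. Storage Allocation

Let $\pi$ attain the maximum in (11), and put $x_{\pi(i)}=\prod_{j<i}(1-\gamma_{\pi(j)})$. The sum $\sum_\lambda x_\lambda\gamma_\lambda$ telescopes to $1-\prod_\lambda(1-\gamma_\lambda)$. Thus

$$
D(\boldsymbol\gamma,\mathbf V)=\sum_\lambda x_\lambda v_\lambda(1-\gamma_\lambda),\qquad\mathbf x\in[0,1]^\Lambda,\qquad\sum_\lambda x_\lambda\gamma_\lambda\le1.\tag{12}
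$$

Adding and subtracting $\theta\sum_\lambda x_\lambda\gamma_\lambda$ shows that, for every $\theta\ge0$,

$$
D(\boldsymbol\gamma,\mathbf V)\le\theta+\sum_\lambda\big(v_\lambda(1-\gamma_\lambda)-\theta\gamma_\lambda\big)^+.
$$

The objective in (1) is continuous and nonincreasing in each $\gamma_\lambda$, so its infimum over $\mathcal G^\circ(t)$ and $\theta\ge 0$ is also $U(t)$. Lemma 1 now gives $\overline T_{\rm w}(t)\le U(t)$. This completes the achievability part of Theorem 1.

*Proof of Corollary 1.* For the upper bound in (6), take $\theta>\sum_\lambda c_\lambda/t$ and $\gamma_\lambda=c_\lambda/(c_\lambda+\theta)$. This allocation lies in $\mathcal G(t)$, and the $\lambda$th term of (1) equals $(1-\gamma_\lambda)E[(v_\lambda-c_\lambda)^+]$. Letting $\theta$ decrease to $\sum_\lambda c_\lambda/t$ gives $U(t)\le B(t)/t$.

For the lower bound, note that $v_\lambda$ is distributed as a binomial thinning of $v_1$ with retention probability $p_\lambda/p_1$. This gives $b_\lambda\le b_1$. By Jensen's inequality, it also gives $b_\lambda\ge(p_\lambda/p_1)b_1$. Summing the latter over $\lambda$ shows that $\max_\lambda b_\lambda\le p_1B(t)$.

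Now fix any feasible $(\boldsymbol\gamma,\theta)$. Using $c=\theta\gamma_\lambda/(1-\gamma_\lambda)$ in (5) yields

$$
E\big[(v_\lambda(1-\gamma_\lambda)-\theta\gamma_\lambda)^+\big]\ge\frac{(1-\gamma_\lambda)b_\lambda-\theta\gamma_\lambda}{t+1},
$$

and this inequality is trivial when $\gamma_\lambda=1$. The objective in (1) is therefore at least

$$
\theta+\frac{B(t)-tp_1B(t)-\theta t}{t+1}\ge(1-tp_1)\frac{B(t)}{t+1}.
$$

This proves (6). The lower bound in (7) then follows from (3).

Finally, let $t$ be an integer. In (2), use the bounds

$$
\max_{\lambda\in\sigma}\frac{v_\lambda}{w_\lambda}\le1+\sum_{\lambda\in\sigma}\frac{(v_\lambda-w_\lambda)^+}{w_\lambda},\qquad(t+1)e_{t+1}\le e_1e_t.
$$

They give

$$
T_{\mathbf w}(\mathbf V)\le\frac{\sum_\lambda w_\lambda}{t+1}+\sum_\lambda(v_\lambda-w_\lambda)^+.
$$

Set $a=\varepsilon B(t)/\Lambda$, $\hat c_\lambda=\lfloor c_\lambda/a\rfloor+1$ and $w_\lambda=a\hat c_\lambda$. Then $c_\lambda<w_\lambda\le c_\lambda+a$, so the average delay is at most $(1+\varepsilon)B(t)/(t+1)$.

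The integer weights $\hat{\mathbf c}$ require $e_t(\hat{\mathbf c})$ equal subpackets. Since $\sum_\lambda\hat c_\lambda\le\Lambda(1+1/\varepsilon)$, Maclaurin's inequality bounds this number by $\binom\Lambda t(1+1/\varepsilon)^t$. Letting $\varepsilon\to0$ gives the upper bound in (7). ∎

## V. Converse

We use two known tools. First, multinomial vectors are negatively associated [17]. In particular, for nonnegative nonincreasing functions $f_\lambda$,

$$
E\Big[\prod_\lambda f_\lambda(v_\lambda)\Big]\le\prod_\lambda E[f_\lambda(v_\lambda)].\tag{13}
$$

The second tool is the chain inequality of [3], [10]. Fix $\mathbf V$, a sequence of distinct caches $\lambda_1,\dots,\lambda_k$, and pairwise distinct requests. Let $W_i$ be the files requested at $\lambda_i$. Write $W_{<i}=(W_1,\dots,W_{i-1})$ and $Z^i=(Z_{\lambda_1},\dots,Z_{\lambda_i})$. The message $X$ and the cache $Z_{\lambda_i}$ determine $W_i$, so

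$$
H(X\mid Z^{i-1},W_{<i})\ge H(X\mid Z^i,W_{<i})=H(W_i\mid Z^i,W_{<i})+H(X\mid Z^i,W_{<i+1}).
$$

Summing over $i$ gives

$$
T(\mathbf V)\ge\sum_{i=1}^kH(W_i\mid Z^i,W_{<i}).\tag{14}
$$

We will average (14) over a uniformly chosen vector of distinct requests. Such vectors exist because $N\ge K$.

### A. Arbitrary Placement

**Lemma 2.** *Every scheme with allocation $\boldsymbol\gamma$ satisfies $D(\boldsymbol\gamma,\mathbf V)\le(2+K/N)\,T(\mathbf V)$ for every $\mathbf V$.*

*Proof.* Write $T=T(\mathbf V)$. Since $D\le K\le N$, we may assume $T<N$. Put $\kappa=N/(N-T)$ and $\tilde\gamma_\lambda=\kappa\gamma_\lambda$.

*Step 1.* We show that every sequence of distinct caches satisfies

$$
T\ge\sum_iv_{\lambda_i}\Big(1-\sum_{j\le i}\tilde\gamma_{\lambda_j}\Big).\tag{15}
$$

Let $\Gamma_i=\sum_{j\le i}\gamma_{\lambda_j}$. It suffices to show that the $i$th term of (14) has average at least $v_{\lambda_i}(1-\kappa\Gamma_i)$. This is trivial unless $v_{\lambda_i}\ge1$ and $\kappa\Gamma_i<1$, which we now assume.

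Fix the $n=\sum_{j<i}v_{\lambda_j}$ earlier requests and let $\rho=\min\{n,T\}$. Since $X$ and $Z^i$ determine $W_{<i}$, we have $H(W_{<i}\mid Z^i)\le\rho$. Given $(Z^i,W_{<i})$, the other $N-n$ files therefore have joint entropy at least $N-N\Gamma_i-\rho$, which is positive.

The files in $W_i$ form a uniformly chosen $v_{\lambda_i}$-subset of these $N-n$ files. By Han's inequality, a uniformly chosen subset of given size carries on average at least its proportional share of the joint entropy. The average of the $i$th term is thus at least

$$
v_{\lambda_i}\frac{N-\rho-N\Gamma_i}{N-n}\ge v_{\lambda_i}\Big(1-\frac{N\Gamma_i}{N-\rho}\Big)\ge v_{\lambda_i}(1-\kappa\Gamma_i).
$$

*Step 2.* We show that every $\mathbf z\in[0,1]^\Lambda$ with $\sum_\lambda z_\lambda\tilde\gamma_\lambda\le1$ satisfies

$$
\sum_\lambda z_\lambda v_\lambda(1-\tilde\gamma_\lambda)\le2T.\tag{16}
$$

By linearity, we may take $\mathbf z$ to be a vertex of this polytope. It then has at most one fractional coordinate, say $z_\mu$.

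Build a random sequence as follows. If $\mu$ exists, put it first with probability $z_\mu/2$ and omit it otherwise. Then list the caches with $z_\lambda=1$ in uniformly random order.

The expected contribution of $\mu$ to (15) is $z_\mu v_\mu(1-\tilde\gamma_\mu)/2$. If $z_\lambda=1$, each other cache $\nu$ precedes $\lambda$ with probability $z_\nu/2$. The expected contribution of $\lambda$ is then

$$
v_\lambda\Big(1-\tilde\gamma_\lambda-\frac12\sum_{\nu\ne\lambda}z_\nu\tilde\gamma_\nu\Big)\ge\frac12v_\lambda(1-\tilde\gamma_\lambda).
$$

Adding these contributions proves (16).

*Step 3.* Apply (16) to $\mathbf z=\mathbf x/\kappa$, with $\mathbf x$ from (12). Since $1/\kappa=1-T/N$,

$$
2T\ge\sum_\lambda x_\lambda v_\lambda\Big(1-\gamma_\lambda-\frac TN\Big)\ge D(\boldsymbol\gamma,\mathbf V)-\frac{KT}N.\qquad∎
$$

**Lemma 3.** *For every $\boldsymbol\gamma\in\mathcal G(t)$, we have $E[D(\boldsymbol\gamma,\mathbf V)]\ge(1-1/e)\,U(t)$.*

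*Proof.* By continuity, we may assume that all $\gamma_\lambda>0$. Put $r_\lambda=v_\lambda(1-\gamma_\lambda)/\gamma_\lambda$. Ordering the caches by nonincreasing $r_\lambda$ gives

$$
D(\boldsymbol\gamma,\mathbf V)\ge\sum_ir_{\pi(i)}\gamma_{\pi(i)}\prod_{j<i}(1-\gamma_{\pi(j)})=\int_0^\infty\Big[1-\prod_\lambda\big(1-\gamma_\lambda\mathbf 1\{r_\lambda>z\}\big)\Big]dz.
$$

Let $G(z)=\sum_\lambda\gamma_\lambda P(r_\lambda>z)$. By (13), the integrand has expectation at least

$$
1-e^{-G(z)}\ge(1-1/e)\min\{1,G(z)\}.
$$

The function $G$ is nonincreasing. With $\theta=\inf\{z\ge0:G(z)\le1\}$, we obtain

$$
\int_0^\infty\min\{1,G(z)\}\,dz=\theta+\sum_\lambda\gamma_\lambda E[(r_\lambda-\theta)^+]\ge U(t).\qquad∎
$$

Lemmas 2 and 3 give the converse in (3), since $3e/(e-1)<4.75$. For (4), Lemma 1 and the continuity and monotonicity of $D$ give

$$
\overline T_{\rm w}(t)\le\min_{\boldsymbol\gamma\in\mathcal G(t)}E[D(\boldsymbol\gamma,\mathbf V)].
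$$

By Lemma 2, this minimum is at most $(2+K/N)\overline T^*(t)$. Theorem 1 is proved.

### B. Uncoded Placement

Given an uncoded placement, let $\tau$ be the set of caches that store a uniformly chosen library bit. Discarding unused memory, we have $\gamma_\lambda=P(\lambda\in\tau)$. The averaged form of (14) is

$$
T(\mathbf V)\ge\sum_iv_{\lambda_i}P\big(\tau\cap\{\lambda_1,\dots,\lambda_i\}=\emptyset\big).\tag{17}
$$

The next lemma is the key step. It makes no assumption on the law of $\tau$, so no regularity is needed.

**Lemma 4.** *Let $\tau$ be a random subset of a finite set $A$. Fix numbers $v_\lambda\ge0$ and $\theta>0$, and put*

$$
s_\lambda=\frac{v_\lambda}{v_\lambda+\theta},\qquad\Phi=\sum_{\lambda\in A}\big(s_\lambda-P(\lambda\in\tau)\big)^+.
$$

*Then some sequence of distinct elements of $A$ makes the right side of (17) at least $\theta(1-e^{-\Phi})$.*

*Proof.* We use induction on $|A|$ and write $\gamma_\lambda=P(\lambda\in\tau)$. Delete from $A$ and from $\tau$ all elements with $\gamma_\lambda\ge s_\lambda$. This leaves $\Phi$ unchanged. If nothing remains, the empty sequence suffices.

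Otherwise $\gamma_\lambda<s_\lambda<1$ on $A$. With $Y=|\tau|$, we have $\Phi=\sum_{\lambda\in A}s_\lambda-E[Y]$. Since $E[Y^2]\ge E[Y]^2$,

$$
\sum_{\lambda\in A}(1-\gamma_\lambda)E[Y\mid\lambda\notin\tau]=E\big[Y(|A|-Y)\big]\le E[Y]\sum_{\lambda\in A}(1-\gamma_\lambda).
$$

Hence some $\lambda$ satisfies $E[Y\mid\lambda\notin\tau]\le E[Y]$. Let $\Phi'$ be the analogue of $\Phi$ on $A\setminus\{\lambda\}$, under the law of $\tau$ conditioned on $\lambda\notin\tau$. Then

$$
\Phi'\ge\sum_{\mu\in A\setminus\{\lambda\}}s_\mu-E[Y\mid\lambda\notin\tau]\ge\Phi-s_\lambda.
$$

Start the sequence with $\lambda$, and continue with the sequence that the induction hypothesis gives for the conditional law. Since $(1-s_\lambda)(v_\lambda+\theta)=\theta$, the resulting value is at least

$$
(1-\gamma_\lambda)\big(v_\lambda+\theta(1-e^{-\Phi'})\big)\ge\theta-\theta(1-s_\lambda)e^{-\Phi'}\ge\theta-\theta e^{-s_\lambda-\Phi'}\ge\theta(1-e^{-\Phi}).\qquad∎
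$$

We also need a tail estimate. This is where the assumption $Kp_\Lambda\ge1$ enters.

**Lemma 5.** *Let $m\ge3$ be an integer, $\varepsilon=1/m$ and $\delta=m^{-12m}$. Let $v$ be binomial with $K$ trials and mean at least one. Let $q$ be the largest integer with $P(v\ge q)\ge\delta$. Then $q\ge1$, and every real $\ell\ge q$ satisfies*

$$
E\big[(v-(1+2\varepsilon)\ell)^+\big]\le\frac{\ell}{3m^4\ln m}\,P\big(v\ge(1+\varepsilon)\ell\big).
$$

*Proof.* Write $Q(k)=P(v\ge k)$ and $j=\min\{m,K\}$. Comparison with success probability $1/K$ gives

$$
Q(j)\ge\binom KjK^{-j}(1-1/K)^{K-j}\ge j^{-j}/e\ge\delta.
$$

Thus $q\ge j\ge1$. If $q=K$, the left side of the claim is zero. We may therefore assume $m\le q<K$.

The binomial probabilities are log-concave, and so are their tail sums. Hence the ratios $Q(k+1)/Q(k)$, for $0\le k\le K$, are nonincreasing. The first $q+1$ of them have product $Q(q+1)<\delta$. Every ratio with $k\ge q$ is therefore at most $\delta^{1/(q+1)}\le\delta^{1/(2\ell)}$.

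Put $k=\lceil(1+\varepsilon)\ell\rceil$. For $u\ge\varepsilon\ell\ge1$, we have $\lfloor u\rfloor\ge u/2$, and so

$$
P\big(v>(1+\varepsilon)\ell+u\big)\le Q(k+\lfloor u\rfloor)\le Q(k)\,\delta^{u/(4\ell)}.
$$

Integrating over $u\ge\varepsilon\ell$ bounds the expectation in the claim by

$$
Q(k)\,\frac{4\ell\,\delta^{\varepsilon/4}}{\ln(1/\delta)}=\frac{\ell\,Q(k)}{3m^4\ln m}.\qquad∎
$$

*Proof of Theorem 2.* Let $T_0>\overline T^*_u(t)$, and take an uncoded scheme with budget $t$ and average delay at most $T_0$. We will enlarge its allocation $\boldsymbol\gamma$ by a bounded total amount and use the result in (1). Let $\varepsilon$ and $\delta$ be as in Lemma 5, and set $\theta=(1+\varepsilon)T_0$.

*Step 1: the expected memory deficit is bounded.* Define

$$
\phi_\lambda(v)=\begin{cases}1,&v(1-\gamma_\lambda)\ge\theta,\\[2pt]\big(\frac v{v+\theta}-\gamma_\lambda\big)^+,&\text{otherwise.}\end{cases}
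$$

Each $\phi_\lambda$ is nondecreasing and takes values in $[0,1]$. For every $\mathbf V$,

$$
T(\mathbf V)\ge\theta\big(1-e^{-\sum_\lambda\phi_\lambda(v_\lambda)}\big).
$$

Indeed, if some cache falls in the first case, then (17) for that cache alone gives $T(\mathbf V)\ge\theta$. Otherwise Lemma 4 applies.

Let $S=\sum_\lambda E[\phi_\lambda(v_\lambda)]$. Taking expectations, and using (13) together with $e^{-x}\le1-x/2$ on $[0,1]$, we get $T_0\ge\theta(1-e^{-S/2})$. Therefore

$$
S\le2\ln(m+1)\le4\ln m.\tag{18}
$$

*Step 2: enlarging the caches.* Let $q_\lambda$ be the quantile of $v_\lambda$ defined in Lemma 5, and set

$$
\gamma'_\lambda=\max\Big\{\gamma_\lambda,\ \frac{q_\lambda}{q_\lambda+\theta}\Big\}.
$$

The event $v_\lambda\ge q_\lambda$ has probability at least $\delta$, and on it $\phi_\lambda(v_\lambda)\ge\gamma'_\lambda-\gamma_\lambda$. By (18),

$$
\sum_\lambda\gamma'_\lambda\le t+S/\delta\le t+4m^{12m}\ln m\le t+m^{13m}.
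$$

*Step 3: evaluating (1).* We use the allocation $\boldsymbol\gamma'$ and the threshold $\theta'=(1+2\varepsilon)\theta$. Caches with $\gamma'_\lambda=1$ contribute zero. For any other cache, put $\ell=\theta\gamma'_\lambda/(1-\gamma'_\lambda)$. Then $\ell\ge q_\lambda$ and $\gamma'_\lambda=\ell/(\ell+\theta)$. We claim that

$$
v\ge(1+\varepsilon)\ell\quad\Longrightarrow\quad\phi_\lambda(v)\ge\varepsilon^2\gamma'_\lambda/2.\tag{19}
$$

If $\ell\ge\theta/\varepsilon$, then $v(1-\gamma_\lambda)\ge(1+\varepsilon)\ell\theta/(\ell+\theta)\ge\theta$, so $\phi_\lambda(v)=1$. If $\ell<\theta/\varepsilon$, then

$$
\phi_\lambda(v)\ge\frac{(1+\varepsilon)\ell}{(1+\varepsilon)\ell+\theta}-\frac\ell{\ell+\theta}=\frac{\gamma'_\lambda\,\varepsilon\theta}{(1+\varepsilon)\ell+\theta}\ge\frac{\varepsilon^2\gamma'_\lambda}{1+2\varepsilon}.
$$

This proves (19). Lemma 5 and (19) now give

$$
\begin{aligned}
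E\big[(v_\lambda(1-\gamma'_\lambda)-\theta'\gamma'_\lambda)^+\big]
&=\frac{\theta\gamma'_\lambda}\ell E\big[(v_\lambda-(1+2\varepsilon)\ell)^+\big]\\
&\le\frac{\theta\gamma'_\lambda\,P(v_\lambda\ge(1+\varepsilon)\ell)}{3m^4\ln m}
\le\frac{2\theta\,E[\phi_\lambda(v_\lambda)]}{3m^2\ln m}.
\end{aligned}
$$

By (18), these terms sum to at most $8\theta/(3m^2)\le\varepsilon\theta$. Consequently,

$$
U\big(t+m^{13m}\big)\le(1+3\varepsilon)(1+\varepsilon)T_0\le(1+5\varepsilon)T_0.
$$

Letting $T_0$ decrease to $\overline T^*_u(t)$ proves (8). ∎

## VI. Comparison with Mean-Based Allocation

We now prove Theorem 3. The networks mix heavily loaded caches with lightly loaded ones. The light caches hold few of the users, but their relative fluctuations determine the length of the XORs under mean weights.

Put $n=t+1$ and $L=n^4$. Fix an integer $h\ge2$ and a number $\mu\in\{1,1/h\}$. For $K=N$ a multiple of $hL$, take

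- $K/(h\mu)$ *light* caches, each with mean population $\mu$;
- $K(h-1)/(hL)$ *heavy* caches, each with mean population $L$.

A user joins a light cache with probability $1/h$.

*Optimized weights.* For a heavy cache, choosing $c=L$ in (5) and using $\operatorname{Var}(v_\lambda)\le L$ gives $b_\lambda\le L+n\sqrt L=L(1+1/n)$. For a light cache and an integer $c\ge0$,

$$
E[(v_\lambda-c)^+]\le E\binom{v_\lambda}{c+1}\le\frac{\mu^{c+1}}{(c+1)!}.
$$

Hence (7) yields

$$
\frac nK\,\overline T_{\rm w}(t)\le1+\frac1n+\frac1{h\mu}\Big(c+\frac{n\mu^{c+1}}{(c+1)!}\Big).\tag{20}
$$

*Mean weights.* By (2),

$$
\overline T_{\rm mean}(t)=\frac{e_n(\bar{\mathbf V})}{e_t(\bar{\mathbf V})}\,E\Big[\max_{\lambda\in\sigma}\frac{v_\lambda}{\bar v_\lambda}\Big].
$$

Here $\sigma$ is independent of $\mathbf V$ and consists of $n$ independent draws from $\mathbf p$, conditioned on being distinct.

Let $K\to\infty$ with $t$, $h$ and $\mu$ fixed. The draws are distinct with probability tending to one, and the prefactor is $(1+o(1))K/n$. Given their types, the populations of the drawn caches converge in law to independent Poisson variables.

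Fix an integer $k\ge1$ and let $P_k=P(\mathrm{Poisson}(\mu)\ge k)$. The probability that $\sigma$ contains a light cache with at least $k$ users tends to $1-(1-P_k/h)^n$. Therefore

$$
\liminf_{K\to\infty}\frac nK\,\overline T_{\rm mean}(t)\ge\frac k\mu\big(1-e^{-nP_k/h}\big).\tag{21}
$$

In both cases below, for each $t$ we choose $K$ large enough that $\frac nK\overline T_{\rm mean}(t)$ is at least $1-1/n$ times the right side of (21).

**Case (a).** Take $\mu=1$ and $h=\lceil\ln n\rceil$. Let $c$ be the least integer with $(c+1)!\ge n$, and let $k$ be the largest integer with $k!\le n/h^2$. By Stirling's formula, both are $(1+o(1))\ln t/\ln\ln t$.

The right side of (20) is at most $1+1/n+(c+1)/h=1+o(1)$. Since $P_k\ge1/(e\,k!)$, the right side of (21) is at least $k(1-e^{-h/e})$. This proves the first claim.

For equal weights, keep in (2) only the sets $\sigma$ that contain exactly one heavy cache. The heavy caches form a fraction at most $h/L$ of all caches, so a uniform $t$-set avoids them with probability at least $1-th/L$. The average delay is thus at least

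$$
K(1-1/h)(1-th/L)=(1-o(1))K.
$$

Comparing with (20) proves the second claim.

**Case (b).** Take $h=\lceil\sqrt n\rceil$, $\mu=1/h$ and $c=k=1$. The right side of (20) is at most $5/2+1/n$. Since $nP_1/h\to1$, the right side of (21) is $(1-1/e+o(1))\sqrt t$. The claim follows because $\frac25(1-1/e)>\frac14$. ∎

## VII. Conclusion

For $N\ge K$, sizing shared caches from the upper tails of their populations achieves the optimal average delay within a universal constant, whereas sizing them from the means can lose an unbounded factor. When each cache has at least one user on average and $t(1-tp_1)\to\infty$, the tail-based allocation is asymptotically optimal among all uncoded placements. We have not determined the exact optimum at finite budgets or the exact gain of coded placement, and we have not treated libraries with fewer files than users.
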